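\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bA}{\bm{A}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\tP}{\widetilde{\Psi}}
\DeclareMathOperator{\kres}{kres}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the kernel residual bounds for transfer operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discretizations of transfer operators can have spurious eigenvalues. Herwig,
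Colbrook, Junge, Koltai and Slipantschuk proposed a kernel residual for detecting
them, and their main theorem compares it with the true residual in $L^2$. We give
a short proof of this comparison. The bound for a candidate eigenpair follows from
the triangle inequality and a compactness remark. The bound for the minimized
residual follows from a one-line trace estimate, valid for arbitrary data. Two
clauses of the printed theorem turn out to be false: uniformity over all candidate
pairs, and strict positivity in the limit of infinite rank. We disprove both and
prove corrected versions, namely uniformity on bounded sets and a lower bound at
every fixed rank. The other assertions are obtained in a stronger, quantitative
form.
\end{abstract}

\section{Introduction}

Let a map $S$ on a state space $\Omega\subset\mathbb{R}^d$ generate the dynamics
\[
  x_{n+1}=S(x_n),\qquad n\ge 0 .
\]
Observables are transported by the Koopman operator $\cK g=g\circ S$ on
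$L^2(\Omega)$, and densities by the \emph{transfer} (Frobenius--Perron) operator
$\cL=\cK^*$. How nearly a number $\lambda\in\C$ is an eigenvalue of $\cL$ is
measured by
\[
  \gamma(\lambda)=\inf_{\|h\|_{L^2}=1}\|(\cL-\lambda I)h\|_{L^2}.
\]
In applications, information about $\gamma$ has to be drawn from $M$ snapshots
$(x_i,S(x_i))$.

\paragraph{Residual Methods}
Extended dynamic mode decomposition (EDMD) \cite{edmd} and its kernel version
\cite{kedmd} turn the snapshots into a matrix, whose eigenvalues need not be close
to the true spectrum. Colbrook and Townsend \cite{resdmd} showed how to test them
against $\cK$ by computing residuals. A dual residual for kernel EDMD was
introduced in \cite{kresdmd}, and convergent methods on a reproducing kernel
Hilbert space (RKHS) are developed in \cite{rkhs}.

For $\cL$ on $L^2$, Herwig, Colbrook, Junge, Koltai and Slipantschuk \cite{source}
compress the features of a Mercer kernel to a dictionary $\tP$ of $r$ functions.
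They attach a residual $\kres(\lambda,u;r,M)$ to each candidate pair
$(\lambda,\tP u)$ and write $\kres(\lambda;r,M)$ for its minimum over
normalized~$u$; see Section~\ref{sec:setting}. With $\mu_1^2$ the largest
eigenvalue of the kernel, their convergence theorem \cite[Section~3.4]{source}
makes four assertions. The last three assume that the RKHS is dense in $L^2$.
\begin{itemize}
\item[(T1)] Given $\epsilon>0$, once $M$ is large enough, every $\lambda\in\C$ and
  $u\in\C^r$ satisfy
  \begin{equation}\label{eq:T1}
    \kres(\lambda,u;r,M)<\mu_1\|(\cL-\lambda I)\tP u\|_{L^2}+\epsilon .
  \end{equation}
\item[(T2)] $\lim_{r\to\infty}\lim_{M\to\infty}\kres(\lambda;r,M)\le\mu_1\gamma(\lambda)$
  for every $\lambda$.
\item[(T3)] This double limit is positive wherever $\gamma(\lambda)>0$.
\item[(T4)] It is not bounded below by $C\gamma(\lambda)$ for any constant $C>0$.
\end{itemize}
The proof in \cite{source}, the only one we know of, goes through a formula for
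the limit $M\to\infty$ \cite[Lemma~3.1 and Appendix~A]{source}. There the Mercer
series is cut off at an auxiliary level, this level and $M$ are tuned to
$\epsilon$, and four remainders are carried through a constrained minimization.

\paragraph{Contributions of this Paper}
First, we show that the upper bounds do not require the limit formula. Assertions
(T2) and (T4) follow from the fact that the smallest eigenvalue of a Hermitian
$r\times r$ matrix is at most $1/r$ times its trace. Inequality \eqref{eq:T1}
follows from norm convergence of the two EDMD matrices, which holds because they
stay in a compact set. No cutoff and no splitting into remainders is needed. We
also recover the limit formula in a few lines, while allowing for the dependence
of $\tP$ on $M$.

Second, the theorem cannot be proved exactly as printed, and we determine what has
to change.
\begin{itemize}
\item (T1) holds, with an explicit error term, uniformly for $\lambda$ and $u$ in
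  bounded sets. This covers the normalized vectors treated in the proof in
  \cite{source}. It is \emph{false} if either restriction is dropped.
\item (T2) and (T4) hold in a stronger form: the double limit is zero, with rate
  $r^{-1/2}$. The inner limit can fail to exist when rank $r$ splits a multiple
  eigenvalue of the kernel, so we bound the upper limit.
\item (T3) is therefore \emph{false} whenever $L^2$ is infinite-dimensional.
  Positivity does hold at every fixed $r$, and we prove it with a constant
  independent of $\lambda$.
\end{itemize}
The positive statements form Theorem~\ref{thm:main}, and the counterexamples are
in Section~\ref{sec:examples}.

The tools are not new. Our matrices $G$ and $A$ are the empirical covariance
operators of kernel learning, which were linked to transfer operators in
\cite{klus}. Rosasco, Belkin and De~Vito \cite{rosasco} used norm convergence of
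such operators to shorten proofs of spectral convergence for independent samples,
and \cite{mollenhauer} treats ergodic samples. Upgrading the convergence of a
quadrature rule by compactness is classical for integral equations
\cite{anselone}. From \cite{source} we keep two observations: the constant $\mu_1$
comes from Parseval's identity, and positivity comes from completeness of the
Mercer basis.

\paragraph{Standard Facts and Notation}
Throughout, $\Omega$ is compact and $L^2$ refers to a Borel probability measure
with full support. The map $S$ is measurable and $\cK$ is bounded on $L^2$. Inner
products are antilinear in the first argument. We write $\|\cdot\|_{op}$ and
$\|\cdot\|_F$ for the operator and Frobenius norms, and $|u|$ for the Euclidean
norm on $\C^r$. Besides Mercer's theorem, we use two textbook facts.
\begin{itemize}
\item[(F1)] In a Banach space, the closed convex hull of a compact set is compact
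  (Mazur).\footnote{The convex hull of a finite $\epsilon$-net of the set is a
  compact $\epsilon$-net of its convex hull.}
\item[(F2)] The $j$th largest eigenvalues of two compact positive semidefinite
  operators $T,T'$ differ by at most $\|T-T'\|_{op}$ (Weyl's inequality, immediate
  from the min--max principle).
\end{itemize}

\section{Data-driven Operators in Feature Space}\label{sec:setting}

\subsection{Mercer Features}

Let $k\ne0$ be a continuous, Hermitian, positive semidefinite kernel on $\Omega$.
Mercer's theorem \cite[Section~4.5]{svm} provides $N\le\infty$ continuous
$L^2$-orthonormal functions $\phi_j$ and numbers $\mu_1\ge\mu_2\ge\dots>0$, tending
to zero if $N=\infty$, with the following properties. The features
$\psi_j=\mu_j\phi_j$ are an orthonormal basis of the RKHS, and
\[
  k(w,z)=\Psi(z)\Psi(w)^*\quad\text{for all }w,z\in\Omega,
  \qquad \Psi(x)=[\,\psi_1(x)\mid\psi_2(x)\mid\cdots\,].
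\]
The limit $r\to\infty$ presupposes $N=\infty$, which we assume until
Appendix~\ref{sec:variants}. The expansion gives
\[
  \|\Psi(x)^*\|_{\ell^2}\le\kappa:=\max_{z\in\Omega}k(z,z)^{1/2},\qquad
  \|\Psi(x)^*-\Psi(y)^*\|_{\ell^2}^2=k(x,x)-2\operatorname{Re}k(x,y)+k(y,y),
\]
so $x\mapsto\Psi(x)^*$ is continuous into $\ell^2$. We also regard $\Psi$ as the
operator $\ell^2\to L^2$, $c\mapsto\sum_jc_j\psi_j$. Its range is the RKHS, and
$\|\Psi^*\|_{op}=\|\Psi\|_{op}=\mu_1$.

\subsection{The EDMD Matrices}

Let $\Psi_X,\Psi_Y:\ell^2\to\C^M$ have rows $\Psi(x_i)$ and $\Psi(S(x_i))$. The
nodes $x_i$ may depend on $M$. Put
\[
  G=\tfrac1M\Psi_X^*\Psi_X,\qquad A=\tfrac1M\Psi_X^*\Psi_Y,\qquad
  \bG=\Psi^*\Psi=\diag(\mu_j^2),\qquad \bA=\Psi^*\cK\Psi .
\]
Then $\bG$ is compact and
\begin{equation}\label{eq:factor}
  \bA^*-\lambda\bG=\Psi^*(\cL-\lambda I)\Psi .
\end{equation}

\paragraph{The Sampling Assumption}
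As in \cite[Section~2.2 and Appendix~A]{source}, the nodes are assumed to form a
convergent quadrature rule. We need this only entry by entry:
\begin{equation}\label{eq:quad}
  G_{jl}\to\bG_{jl}\quad\text{and}\quad A_{jl}\to\bA_{jl}
  \qquad\text{as }M\to\infty,\text{ for each }j,l .
\end{equation}
Random nodes are covered in Appendix~\ref{sec:variants}.

\subsection{The Kernel Residual}

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M^{-1/2}\Psi_X$. For
$r\le\rank\Psi_X$, a truncated singular value decomposition consists of
$\tS=\diag(\sigma_1,\dots,\sigma_r)$ and isometries $\tQ:\C^r\to\C^M$,
$\tZ:\C^r\to\ell^2$ with
\[
  M^{-1/2}\Psi_X\tZ=\tQ\tS,\qquad G\tZ=\tZ\tS^2 .
\]
If there are several, any one may be taken. The compressed dictionary is
$\tP=\Psi\tZ$, and the residuals are
\begin{equation}\label{eq:def}
  \kres(\lambda,u;r,M)=\|(A^*-\lambda G)\tZ u\|_{\ell^2},\qquad
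  \kres(\lambda;r,M)=\min_{|\tS u|=1}\kres(\lambda,u;r,M).
\end{equation}
With $B=M^{-1/2}(\Psi_Y^*-\lambda\Psi_X^*)$ we have
$(A^*-\lambda G)\tZ=B\tQ\tS$. The substitution $w=\tS u$ thus gives
\begin{equation}\label{eq:smin}
  \kres(\lambda;r,M)=\min_{|w|=1}\|(A^*-\lambda G)\tZ\tS^{-1}w\|_{\ell^2}
  =\min_{|w|=1}\|B\tQ w\|_{\ell^2}.
\end{equation}

\paragraph{Computation}
By \eqref{eq:smin}, $\kres(\lambda;r,M)^2$ is the smallest eigenvalue of
\[
  \tQ^*B^*B\tQ=\tfrac1M\,\tQ^*\big(\Psi_Y\Psi_Y^*-\lambda\Psi_Y\Psi_X^*
  -\bar\lambda\Psi_X\Psi_Y^*+|\lambda|^2\Psi_X\Psi_X^*\big)\tQ .
\]
This is the matrix $\widetilde U$ of \cite[Section~3.5]{source}, so \eqref{eq:def}
is exactly the residual computed there.\footnote{The display
\cite[(3.9)]{source} reads
$M^{-1/2}\|(\Psi_Y^*-\bar\lambda\Psi_X^*)\tP_Xu\|_{\ell^2}$. To agree with
$\widetilde U$ and with the quadratic form analyzed in \cite[Appendix~A]{source},
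it must be read with $\tP_X=\tQ\tS$ and with $\lambda$ in place of $\bar\lambda$.
Our counterexamples work with real $\lambda$, so the conjugation does not affect
them.}

\section{A Direct Proof of the Residual Bounds}

\subsection{From Entries to Norms}

The sampling assumption enters only through the next lemma.

\begin{lemma}\label{lem:norm}
Under \eqref{eq:quad},
$\delta_M:=\max\{\|G-\bG\|_{op},\|A-\bA\|_{op}\}\to0$ as $M\to\infty$.
\end{lemma}

\begin{proof}
The operator $\Psi(x)^*\Psi(y)$ on $\ell^2$ depends norm-continuously on
$(x,y)\in\Omega\times\Omega$, so these operators form a compact set. Both $G$ and
$A$ are averages of them, and by (F1) they stay in one compact set for all $M$. By
\eqref{eq:quad}, their only possible accumulation points are $\bG$ and $\bA$,
respectively.
\end{proof}

By (F2), $|\sigma_j^2-\mu_j^2|\le\delta_M$. In particular, for each $r$ the
residuals are defined once $M$ is large.

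\subsection{Convergence Theorem}

Let $W_r=\spn\{\phi_j:\mu_j\ge\mu_r\}$. This space is finite-dimensional, and it
has dimension $r$ exactly when $\mu_r>\mu_{r+1}$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:quad}.
\begin{enumerate}
\item[(a)] For all $M$, $r\le\rank\Psi_X$, $\lambda\in\C$ and $u\in\C^r$,
  \begin{equation}\label{eq:a}
    \kres(\lambda,u;r,M)\le\mu_1\|(\cL-\lambda I)\tP u\|_{L^2}
    +\delta_M(1+|\lambda|)\,|u| .
  \end{equation}
  Given $r$ and $\epsilon,R>0$, there is hence an $\bar M$ such that
  \eqref{eq:T1} holds whenever $M>\bar M$, $|\lambda|\le R$, and one of $|u|$,
  $|\tS u|$, $\|\tP u\|_{L^2}$ is at most $R$.
\item[(b)] For all $M$, $r\le\rank\Psi_X$ and $\lambda\in\C$,
  \begin{equation}\label{eq:b}
    \kres(\lambda;r,M)\le\frac{\kappa\,(1+|\lambda|)}{\sqrt r}.
  \end{equation}
  Hence
  $\lim_{r\to\infty}\limsup_{M\to\infty}\kres(\lambda;r,M)=0\le\mu_1\gamma(\lambda)$,
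  and there is no $C>0$ such that this limit is at least $C\gamma(\lambda)$ for
  all $\lambda$.
\item[(c)] Fix $r$. As $M\to\infty$, each accumulation point of
  $\kres(\lambda;r,M)$ has the form
  \begin{equation}\label{eq:limit}
    \min_{h\in V,\ \|h\|_{L^2}=1}\|\Psi^*(\cL-\lambda I)h\|_{\ell^2},
    \qquad V\subset W_r,\quad\dim V=r .
  \end{equation}
  In particular, the limit exists if $\mu_r>\mu_{r+1}$. If the RKHS is dense in
  $L^2$, then for every $r$ there is a $C_r>0$ with
  \begin{equation}\label{eq:c}
    \liminf_{M\to\infty}\kres(\lambda;r,M)\ge C_r\,\gamma(\lambda)
    \qquad\text{for all }\lambda\in\C .
  \end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Replacing $A,G$ by $\bA,\bG$ changes $\|(A^*-\lambda G)\tZ u\|_{\ell^2}$ by at
most $\delta_M(1+|\lambda|)|u|$. By \eqref{eq:factor}, the new value is
$\|\Psi^*(\cL-\lambda I)\tP u\|_{\ell^2}$, and $\|\Psi^*\|_{op}=\mu_1$ gives
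\eqref{eq:a}. Next, both $|\tS u|^2=u^*\tZ^*G\tZ u$ and
$\|\tP u\|_{L^2}^2=u^*\tZ^*\bG\tZ u$ are at least $(\mu_r^2-2\delta_M)|u|^2$. So
for large $M$ each of the three conditions on $u$ keeps $|u|$ bounded, and the
last term of \eqref{eq:a} tends to zero uniformly.

(b) The columns $q_1,\dots,q_r$ of $\tQ$ are orthonormal, so \eqref{eq:smin} gives
\[
  r\,\kres(\lambda;r,M)^2\le\sum_{j=1}^r\|Bq_j\|_{\ell^2}^2\le\|B\|_F^2
  =\frac1M\sum_{i=1}^M\|\Psi(S(x_i))^*-\lambda\Psi(x_i)^*\|_{\ell^2}^2
  \le\kappa^2(1+|\lambda|)^2 .
\]
The last claim follows since $\gamma(\lambda)\ge|\lambda|-\|\cL\|_{op}>0$ for
large $|\lambda|$.

(c) We have $\tS\to D:=\diag(\mu_1,\dots,\mu_r)$, and therefore
\[
  \tZ=G\tZ\tS^{-2}=\bG\tZ D^{-2}+o(1)
\]
in norm. Since $\bG$ is compact and the $r$ columns of $\tZ$ are unit vectors,
every subsequence has a further subsequence along which $\tZ$ converges in norm.
The limit $Z$ is an isometry with $\bG Z=ZD^2$. Hence $U=\Psi ZD^{-1}$ satisfies
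$U^*U=D^{-1}Z^*\bG ZD^{-1}=I$. Its range $V$ lies in $W_r$, because the $j$th
column of $Z$ is supported on $\{n:\mu_n=\mu_j\}$. Along this subsequence,
Lemma~\ref{lem:norm} and \eqref{eq:factor} give
\begin{equation}\label{eq:conv}
  (A^*-\lambda G)\tZ\tS^{-1}\longrightarrow\Psi^*(\cL-\lambda I)U
  \qquad\text{in norm},
\end{equation}
so the minimum \eqref{eq:smin} converges to \eqref{eq:limit}. If
$\mu_r>\mu_{r+1}$, then $V=W_r$ for every subsequence, and the whole sequence
converges.

Finally, if $\Psi$ has dense range, then $\Psi^*$ is injective. On the
finite-dimensional space $W_r+\cL W_r$ it thus satisfies
$\|\Psi^*f\|_{\ell^2}\ge C_r\|f\|_{L^2}$ with some $C_r>0$. Taking
$f=(\cL-\lambda I)h$ in \eqref{eq:limit} yields \eqref{eq:c}.
\end{proof}

\begin{remark}
The bound on $\lambda$ in (a) can be traded for an arbitrarily small loss in the
constant. If $\|\tP u\|_{L^2}=1$, then
$|\lambda|\le\|(\cL-\lambda I)\tP u\|_{L^2}+\|\cL\|_{op}$. Inserting this into
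\eqref{eq:a} shows that, for fixed $r$ and large $M$, inequality \eqref{eq:T1}
holds for all such $u$ and all $\lambda\in\C$ with $\mu_1+\epsilon$ in place of
$\mu_1$.
\end{remark}

\paragraph{Interpretation}
Part (a) is the corrected (T1), part (b) contains (T2) and (T4), and \eqref{eq:c}
is the corrected (T3). Since
$\|\Psi^*f\|_{\ell^2}^2=\sum_j|\langle\psi_j,f\rangle|^2$, the square of
\eqref{eq:limit} is the expression in \cite[Lemma~3.1]{source}.

The residual is proposed in \cite{source} as a necessary condition on candidate
pairs, and (a) confirms this use: a pair with a large kernel residual has a large
true residual, up to the sampling error. Part (b) adds that the tolerance must be
chosen together with the rank. Whatever the dynamics and the data, the test
$\kres(\lambda;r,M)<\epsilon$ accepts the entire unit disk as soon as
$r>4\kappa^2/\epsilon^2$.

\section{Counterexamples}\label{sec:examples}

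We now check that each difference between Theorem~\ref{thm:main} and (T1)--(T4) is
necessary.

\subsection{Positivity at Infinite Rank}

By Theorem~\ref{thm:main}(b), assertion (T3) fails at every $\lambda$ with
$\gamma(\lambda)>0$, in particular at every point outside the spectrum of $\cL$.
The argument in \cite{source} shows that $\Psi^*(\cL-\lambda I)h\ne0$ for each unit
vector $h$. This gives a positive minimum on the unit sphere of a
finite-dimensional space, as in \eqref{eq:c}, but not a positive infimum on the
unit sphere of $L^2$.

\subsection{A Reflection of the Circle}

Let $\Omega$ be the unit circle with normalized arc length, and let $S(z)=\bar z$.
Take the Poisson kernel with features $\psi_n(z)=2^{-|n|}z^n$, $n\in\mathbb{Z}$.
Its RKHS is dense in $L^2$, and $\mu_1=1$, $\mu_2=\mu_3=\frac12$. As nodes take the
$M$th roots of unity, $M\ge3$. Then \eqref{eq:quad} holds by convergence of Riemann
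sums.

Let $(Fc)_n=c_{-n}$. Since $\cK$ is a unitary involution with
$\cK\psi_n=\psi_{-n}$, we have $\cL\Psi=\Psi F$ and $A^*=FG$. The entry $G_{nm}$ is
$2^{-|n|-|m|}$ if $n\equiv m\pmod M$ and zero otherwise. Thus
$G=\sum_{p=0}^{M-1}v_pv_p^*$, where $v_p$ has the entries $2^{-|n|}$ for
$n\equiv p\pmod M$ and vanishes elsewhere. The $v_p$ are orthogonal eigenvectors of
$G$, with eigenvalues
\[
  s_p=\|v_p\|_{\ell^2}^2=\frac{4^{-p}+4^{p-M}}{1-4^{-M}} .
\]
The largest is $s_0>1$, followed by $s_1=s_{M-1}>\frac14$. Moreover, $Fv_0=v_0$ and
$Fv_1=v_{M-1}$.

\subsubsection*{Uniformity in $\lambda$ and $u$}

Take $r=1$ and $\tZ=v_0/\sqrt{s_0}$. Then
\[
  \kres(\lambda,u;1,M)=s_0\,|1-\lambda|\,|u|,\qquad
  \mu_1\|(\cL-\lambda I)\tP u\|_{L^2}=|1-\lambda|\,\|\tP u\|_{L^2}
  \le|1-\lambda|\,|u| .
\]
The first quantity exceeds the second by at least $(s_0-1)|1-\lambda||u|$. For
every $M\ge3$, this is unbounded in $u$ at $\lambda=0$, and unbounded in $\lambda$
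at any $u\ne0$, however normalized. So \eqref{eq:T1} requires both restrictions.

\subsubsection*{Existence of the Inner Limit}

Take $r=2$ and $\lambda=-1$, so that
$(A^*-\lambda G)\tZ\tS^{-1}=(F+I)\tZ\tS$. The second column of $\tZ$ may be chosen
proportional to $v_1-v_{M-1}$ or to $v_1+v_{M-1}$. By \eqref{eq:smin}, the first
choice gives $\kres(-1;2,M)=0$, and the second gives
$\kres(-1;2,M)=2\sqrt{s_1}>1$. Both are valid truncated decompositions, and
alternating between them produces a divergent sequence. When $\mu_r=\mu_{r+1}$, the
limit in $M$ must therefore in general be replaced by an upper or lower limit.

\appendix

\section{Variants of the Setting}\label{sec:variants}

The formulation in \cite{source} admits three further cases. None of them is used
above.

\paragraph{Random Nodes}
Condition \eqref{eq:quad} involves countably many bounded integrands. It therefore
holds almost surely for independent samples from the underlying measure, by the
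strong law of large numbers. If $S$ is measure-preserving and ergodic, it holds
along almost every orbit, by Birkhoff's theorem. In both cases
Theorem~\ref{thm:main} holds almost surely. If \eqref{eq:quad} holds only in
probability, then by a diagonal argument every subsequence has a further one along
which it holds almost surely. Hence $\delta_M\to0$ in probability, and
\eqref{eq:T1} holds on the sets described in (a) with probability tending to one.
The inequalities \eqref{eq:a} and \eqref{eq:b} hold for every sample.

\paragraph{A Fixed Dictionary}
The proof in \cite[Appendix~A]{source} treats $\tP$ as fixed while $M$ grows. To
cover this reading, let $\tZ$ be an isometry independent of $M$, and put
\[
  \tS=(\tZ^*G\tZ)^{1/2},\qquad D=(\tZ^*\bG\tZ)^{1/2},\qquad
  \tQ=M^{-1/2}\Psi_X\tZ\tS^{-1}.
\]
Then $\tS\to D$ by Lemma~\ref{lem:norm}, and $D$ is invertible because $\bG$ is
injective. So $\tQ$ is a well-defined isometry for large $M$, and \eqref{eq:smin}
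holds. Parts (a) and (b) follow as before, with the smallest eigenvalue of $D$ in
the role of $\mu_r$. Now \eqref{eq:conv} holds along the full sequence with
$U=\tP D^{-1}$. Thus the inner limit exists for every $r$ and equals the minimum in
\eqref{eq:limit} with $V=\spn\tP$. The bound \eqref{eq:c} follows with $V$ in place
of $W_r$. By (b), assertion (T3) fails under this reading too.

\paragraph{Finitely Many Features}
If $N<\infty$, replace $\ell^2$ by $\C^N$ and set $\mu_{N+1}=0$. Parts (a) and (c)
and inequality \eqref{eq:b} hold for $r\le N$, with the same proofs. Density of the
RKHS now means $\dim L^2=N$, and ``$r\to\infty$'' can only mean $r=N$. Then
$V=L^2$ in \eqref{eq:limit}, so
\[
  \mu_N\gamma(\lambda)\le\lim_{M\to\infty}\kres(\lambda;N,M)\le\mu_1\gamma(\lambda).
\]
In this degenerate case (T2) and (T3) hold, and it is (T4) that fails.

\end{document}
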